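# Deep Complex-Weighted Networks: Universality on Transient Graphs, Oversmoothing on Recurrent Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion with complex edge weights can separate any node classes in its steady state, provided that the weights are chosen with knowledge of the labels. A Graph Neural Network (GNN) must instead compute the phase of each edge from the noisy features of its endpoints. We show that what such a network can express at large depth depends on whether the random walk on the graph is transient or recurrent. On uniformly biconnected graphs with bounded degree and bounded mean effective resistance, linear complex diffusion with a node-wise readout reproduces the predictions of any finite-depth GNN. It does so at every large depth, including the steady state, with a width independent of the graph size. On recurrent hyperfinite graphs, which include all planar graphs of bounded degree, no choice of phases and no stable normalization beats a classifier that ignores the features of the neighbours. Real signs fail on every hyperfinite family, while adding reflections to the complex phases restores universality on the planar grid. Signs, phases and $O(2)$ sheaves therefore form a strict hierarchy.

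## 1 Introduction

Repeated message passing tends to erase the differences between nodes, a phenomenon known as oversmoothing [4, 5]. One response is to change the diffusion that underlies the network. Bodnar et al. [2] attach linear maps to the edges. López Amado, Schwarz, Tian and Lambiotte [1], building on [3], show that one complex number per edge is enough: for every labelling of every graph, some complex random walk has a steady state in which each class has its own phase.

**Limitations of Existing Guarantees.** These theorems build the weights from the labels. The Complex-Weighted Convolutional Network (CWCN) of [1] has to compute them from features, using one function shared by all edges. This function can fit any weights on a single graph with distinct features [1, 2], but its capacity may have to grow with the graph. It has remained open whether a network of fixed size, working with noisy features, gains anything from the graph at large depth.

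**Beyond Balanced Weights.** The weights used in the proof in [1] are *balanced*, meaning that their product around each cycle is positive. If phases computed from endpoint features are balanced on every possible triangle, they have the form $U(x_u)\overline{U(x_v)}$. The walk then converges to a multiple of $U(x_v)$, which a multilayer perceptron (MLP) computes without the graph. Any gain must therefore come from unbalanced, or *frustrated*, weights. Whether trained networks exploit frustration is also unsettled empirically [6].

**Contributions.** We determine when frustration helps.

- On transient, uniformly biconnected graphs, deep complex diffusion is universal: it matches every classifier that reads a bounded neighbourhood (Theorem 1).
- On recurrent hyperfinite graphs it oversmooths, even if the rule for the phases is tuned to the graph and the output is renormalized. Real signs oversmooth on all hyperfinite graphs (Theorem 2).
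- If edges may also apply complex conjugation, universality holds whenever every edge lies on a short cycle (Theorem 3).

| Edge maps | $d=2$ | $d\ge 3$ |
|---|---|---|
| Signs $\pm1$ | no better than an MLP | no better than an MLP |
| Complex phases | no better than an MLP | universal |
| Phases and reflections, $O(2)$ | universal | universal |

*Table 1: Expressive power of the steady state on large $d$-dimensional tori.*

## 2 Theoretical Background

**Problem Setting.** Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, degrees at most $D$, and combinatorial Laplacian $L$. We write $B_\rho(v)$ for the subgraph induced by the nodes within distance $\rho$ of $v$, and $\|X\|^2=\frac1n\sum_v|X_v|^2$.

Each node has a label $y_v$ in a finite set $\mathcal Y$, and the labelling is arbitrary. The features $\xi_v\in\mathbb R^k$ are independent, and $\xi_v$ has law $\mu_{y_v}$. The laws $\mu_y$ are fixed, atomless and mutually absolutely continuous. Gaussians with different means are an example.

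A *local classifier* $f$ of radius $\rho\ge1$ assigns a class $f(v)\in\mathcal Y$ as a measurable, isomorphism-invariant function of the rooted ball $B_\rho(v)$ and its features. Every message-passing GNN of finite depth is a local classifier.

### 2.1 Complex Random Walks With Learned Phases

**Definition 1.** A *rule* on a finite set $\mathcal A$ is a map $\Phi$ from $\mathcal A^2$ to the unit circle with $\Phi(\beta,\alpha)=\overline{\Phi(\alpha,\beta)}$ and $\Phi(\alpha,\alpha)=1$.

**Definition 2.** A *complex diffusion network* of depth $t\in(0,\infty]$, with constant $\kappa$, has the following parts.

1. A *tokenizer* maps each feature $\xi_v$ to a token $x_v$ in a finite set $\mathcal A$.
2. Each of $J$ *heads* has a rule $\Phi$, an embedding $\phi:\mathcal A\to\mathbb C$, edge moduli $r_{uv}=r_{vu}\in[1,\kappa]$ and self-loops $r_{vv}\in[0,\kappa]$. The moduli may be random, but are independent of the features. With
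$$W_{uv}=r_{uv}\Phi(x_u,x_v),\qquad q_u=\sum_v r_{uv},\qquad Q=\operatorname{diag}(q),$$
the head runs the complex random walk of [1, 3]:
$$\dot X=-(I-Q^{-1}W)X,\qquad X_v(0)=\phi(x_v).$$
Its steady state is $X(\infty)=\lim_{t\to\infty}X(t)/\|X(t)\|$, or zero if $X(0)=0$.
3. Each head outputs $z=\Lambda X(t)-m$. The scalars $\Lambda,m\in\mathbb C$ may depend on the graph, the moduli and all the tokens, subject to $\mathbb E\|z\|^2\le\kappa$.
4. A continuous *readout* $g$ maps $(x_v,z_v)\in\mathcal A\times\mathbb C^J$ to a probability vector on $\mathcal Y$.

The *architecture* consists of the tokenizer, $J$, $g$ and $\kappa$. The accuracy on a target $f$ is
$$\operatorname{Acc}(f)=\frac1n\sum_v\mathbb E\,g_{f(v)}(x_v,z_v).$$

**Remark 1.** A frustrated walk decays to zero, so some normalization is needed. Item 3 includes centring and standardizing each head, as in [9]. The condition $\Phi(\alpha,\alpha)=1$ joins identical nodes with phase zero, as the construction in [1] does within a class. It excludes the constant weight $-1$, which finds the bipartition of a bipartite graph regardless of the features.

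### 2.2 Recurrence and Transience of Finite Graphs

Summing over the nonzero eigenvalues of $L$, put
$$R_G(t)=\frac1n\sum_{\lambda>0}\frac1{\lambda+1/t}.$$
Up to a term $t/n$, this is the expected time that a random walk, started at a uniform node and killed at rate $1/t$, spends at its starting point. It increases to $R_G(\infty)$, which is half the mean effective resistance between two uniform nodes.

**Definition 3.** Let $(G_n)$ be a sequence of graphs with $n\to\infty$ nodes.

1. It is *recurrent* if $\lim_{t\to\infty}\liminf_nR_{G_n}(t)=\infty$, and *transient* otherwise.
2. It is *hyperfinite* if for every $\eta>0$ there is a $k$ such that each $G_n$ splits into blocks of at most $k$ nodes, with at most $\eta n$ edges between blocks.

**Definition 4.** A graph is *$R$-biconnected* if, for each node $v$, any two neighbours of $v$ have effective resistance at most $R$ in $G-v$.

Some condition of this kind is needed for universality. The phases on a pendant tree can be removed by rotating its nodes, so they do not affect the eigenvectors on the rest of the graph.

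## 3 The Expressive Power of Learned Complex Diffusion

Our first result states that, on a transient graph, arbitrarily long diffusion can retain all local information.

**Theorem 1.** *Fix $D$, $R\ge1$, a local classifier $f$ and $\eta>0$. There are an architecture, functions $a_1,\dots,a_J:\mathcal A^2\to\{0,\pm1\}$ and constants $t_0,c>0$ with the following property.*

*Let $G$ be an $R$-biconnected graph, arbitrarily labelled, and let $\gamma$ be the spectral gap of $L$. Let $t\in[t_0,\infty]$ satisfy $R_G(t)\le R$, and let $0<\varepsilon\le c\gamma^2$. Then a network of depth $t$ with this architecture and the rules $e^{i\varepsilon a_j}$ has*
$$\operatorname{Acc}(f)\ge1-\eta .$$
*No part of this network depends on the labelling.*

*Proof sketch.* To first order in $\varepsilon$, the phase at $v$ is $\varepsilon\sum_ea(e)I_v(e)$. In the steady state, $I_v$ is the electrical current from $v$ to the uniform distribution. We use the noise in the features to give the nodes random names, and we use one head for each pair of names. The heads then form a hashed sketch of $I_v$.

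Transience bounds the energy of $I_v$, so its large entries can be read from a sketch of bounded size. Biconnectivity ensures that all edges near $v$ are among these entries. The readout thus rebuilds $B_\rho(v)$ and applies $f$. Appendix B gives the full proof. ∎

Since the outputs are bounded in mean square, the readout can be replaced by an MLP [31] at an arbitrarily small loss.

To state the converse, let $M=I-L/(2D)$ be the lazy random walk. We call a sequence of labellings *well mixed*, with frequencies $\pi_y$, if
$$\lim_{K\to\infty}\limsup_n\big\|M^K1_{\{v:\,y_v=y\}}-\pi_y\big\|=0\qquad\text{for all }y.$$

**Theorem 2.** *Let $(G_n)$ be hyperfinite and arbitrarily labelled. On each $G_n$ take a complex diffusion network of depth $t_n\to\infty$, where $t_n=\infty$ is allowed. The architecture is fixed, and everything else may depend on $n$. Suppose that*

*(a) $(G_n)$ is recurrent, or*

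*(b) the rules are real, or do not depend on $n$.*

*Then every local classifier $f$ satisfies*
$$\operatorname{Acc}(f)\le\frac1n\sum_v\mathbb E\max_y\mathbb P\big(f(v)=y\mid\xi_v\big)+o(1).\tag{1}$$
*If the labellings are well mixed, then the accuracy on the true labels is at most $o(1)$ more than the Bayes accuracy of classifying a single sample from $\sum_y\pi_y\mu_y$.*

The sum in (1) is the best accuracy available to a predictor that reads no feature other than $\xi_v$.

*Proof sketch.* Suppose first that the frustration of the rules stays bounded away from zero. Rare regions of identical tokens contain no frustration. They force the deep state to have vanishing Dirichlet energy relative to its norm.

Suppose instead that the frustration is of order $\varepsilon\to0$. The feature noise then acts as a random voltage source on every edge. On a recurrent graph the resulting fluctuations are much larger than $\varepsilon$, whereas the local signal is of order $\varepsilon$. Normalization therefore removes the signal.

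In both cases the output at a node is determined by the output at a distant node and the phases along a path between them. This makes it asymptotically independent of the neighbouring features. Appendix C gives the full proof. ∎

**Corollary 1.** *Let $(G_n)$ be hyperfinite and $R$-biconnected, and let $|\mathcal Y|\ge2$. The following are equivalent.*

1. *The sequence is transient.*
2. *Along some subsequence and some depths $t_n\to\infty$, every local classifier is matched to any accuracy below $1$ by networks of a fixed architecture.*

*Proof.* If the sequence is transient, choose $n_1<n_2<\cdots$ with $R_{G_{n_k}}(k)$ bounded, and apply Theorem 1. If it is recurrent, choose a set of features that has measure $1/2$ under every $\mu_y$ (see Appendix B.1). Let $f(v)$ be the parity of the number of neighbours with features in this set. Then (1) gives $\operatorname{Acc}(f)\le1/2+o(1)$. ∎

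## 4 Complex Diffusion With Reflections

Multiplication by a phase is a rotation of $\mathbb C=\mathbb R^2$. An *$O(2)$ network* is defined as in Definition 2, except that the values of a rule may also be reflections $w\mapsto e^{i\vartheta}\bar w$. We require $\Phi(\beta,\alpha)=\Phi(\alpha,\beta)^{-1}$ and $\Phi(\alpha,\alpha)=\mathrm{id}$. These are the $O(2)$-bundles of [2].

**Theorem 3.** *Fix $D$, $\ell$, a local classifier $f$ and $\eta>0$. There are an architecture and constants $t_0,n_0$ with the following property. Suppose that $G$ has at least $n_0$ nodes and that each edge lies on a cycle of length at most $\ell$. Then, for every $t\in[t_0,\infty]$, an $O(2)$ network of depth $t$ with this architecture has $\operatorname{Acc}(f)\ge1-\eta$ under every labelling.*

*Proof sketch.* Conjugation leaves the real part of the signal unchanged and gives the imaginary part a signed diffusion. A cycle with an odd number of conjugations absorbs current in the imaginary part. The current from $v$ therefore has bounded energy even on a recurrent graph, and the decoding of Theorem 1 applies. See Appendix B.5. ∎

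## 5 Examples

### 5.1 Tori

The tori $(\mathbb Z/k\mathbb Z)^d$, with $d\ge2$ fixed and $k\to\infty$, are hyperfinite and $4$-biconnected, and each edge lies on a square. Their eigenvalues are $\sum_j(2-2\cos(2\pi l_j/k))$. Hence they are recurrent for $d=2$, and $R_G(\infty)$ is bounded for $d\ge3$. This gives Table 1.

For a concrete heterophilic task, let $3$ divide $k$ and put $y_v=v_1+\dots+v_d \bmod 3$. No edge joins two nodes of the same class, and the labelling is well mixed. Let the features be unit Gaussians whose three means are distinct, but so close that a single sample gives accuracy below $34\%$.

The nodes whose distance from $v$ along a coordinate axis is divisible by $3$ share the class of $v$. Averaging their features gives local classifiers with accuracy arbitrarily close to $1$. The steady state of complex diffusion therefore reaches $99\%$ on large three-dimensional tori, while every fixed architecture stays below $34\%$ on large two-dimensional tori.

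### 5.2 Planar Graphs and Expanders

Bounded-degree graphs that exclude a fixed minor are hyperfinite [26], and their $k$-th Laplacian eigenvalue is $O(k/n)$ [27]. Thus $\liminf_nR_{G_n}(t)\ge c\log t$, and Theorem 2(a) applies to all of them. Planar graphs and trees are included.

Bounded-degree expanders without cut vertices have bounded $R_G(\infty)$. They are also uniformly biconnected, since deleting one node leaves an expander. Their gap $\gamma$ is bounded below, so $\varepsilon$ can be fixed in Theorem 1. A single set of rules then works at all sizes and all large depths.

## 6 Discussion and Related Work

**Sheaf and Complex Diffusion.** The separation theorems of [1, 2] and the recent analyses [7, 8] describe the kernel of a Laplacian whose edge maps are given. In our setting that kernel is typically zero, and the information lies in the lowest eigenvector. Theorems 1 and 2 confirm the advantage of phases over signs proposed in [1], with weights that do not see the labels. Theorems 2 and 3 show that orthogonal sheaves of the same real dimension can do strictly more than phases.

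**Depth and Universality.** Residual connections and normalization can prevent rank collapse [10]. Universality is known for nonlinear fixed-point GNNs up to unfolding equivalence [11], and for bundle networks with injective positional encodings on finite families of graphs [12]. In Theorem 1 the propagation is linear, the input is never reinjected, and the architecture does not depend on $n$.

**Electrical Networks.** The first-order phase in Theorem 1 is the least-squares potential of [17, 19], whose variance is an effective resistance [19]. A similar expansion for deformed Laplacians appears in [18]. Random projections of electrical flows were introduced in [14] and used as GNN features in [15]. Our decoding combines that idea with hashing [16] and with random node identifiers [13]. Effective resistance has also been used to measure oversquashing [20, 21].

**Statistical Physics.** Dimension two is critical in the Mermin–Wagner theorem [22], for interfaces with bond disorder [23], and for the synchronization of continuous groups [24]. The role of rare regions is familiar from Lifshitz tails [25]. These results suggested the two mechanisms in Theorem 2, although our proof does not use them.

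**Limitations.** We study the linear, continuous-time walk on which the theory of [1] rests, and make no claim about nonlinear CWCN layers or about training. Theorems 1 and 3 use many heads with different rules, whereas CWCN shares one weight matrix among its channels. On hyperfinite graphs the phases in Theorem 1 must shrink as $n$ grows, as Theorem 2(b) shows. Theorem 2 assumes finitely many tokens and moduli that do not depend on the features.

## 7 Conclusion and Future Work

When the phases are computed from features, the geometry of the graph decides whether complex diffusion oversmooths. Among hyperfinite, uniformly biconnected graphs, transience gives the full power of local computation, and recurrence leaves nothing of the neighbours' features. It would be useful to extend Theorem 2 to learned moduli, to find the least number of heads needed in Theorem 1, and to test whether training finds weakly frustrated rules.

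## Appendix A. A Spectral Bound

**Notation.** We write $1_v$ for the indicator of a node, $\mathbf 1$ for the constant vector, and $L_r$ for the ordinary Laplacian with conductances $r_e$. Constants $c,C>0$ may change from line to line. They never depend on $n$, $t$ or $\varepsilon$.

The following bound is standard; see [28].

**Lemma 1.** *Let $r_e\ge1$, and let $\nu_v$ be the spectral probability measure of $L_r$ at $1_v$. Then $\nu_v(0,\delta]\le2\sqrt\delta$. Consequently,*
$$\int_{\lambda>0}e^{-\tau\lambda}\,d\nu_v\le\int_{\lambda>0}\frac{d\nu_v}{1+\tau\lambda}\le\frac4{\sqrt\tau}.$$

*Proof.* Let $\psi$ be the projection of $1_v$ onto the eigenvalues in $(0,\delta]$. In the Euclidean norm, $\psi(v)=|\psi|^2=\nu_v(0,\delta]$. Since $\psi\perp\mathbf 1$, a simple path joins $v$ to a node where $\psi\le0$. Sum the increments of $\max(\psi,0)^2$ along this path. By Cauchy–Schwarz,
$$\psi(v)^2\le2|\psi|\,(\psi^\top L_r\psi)^{1/2}\le2\sqrt\delta\,|\psi|^2.$$
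This is the first claim. The second follows by integration by parts. ∎

## Appendix B. Universality Proofs

Theorems 1 and 3 share one construction. We bound its error by an absolute multiple of $\eta$, which suffices.

### B.1 The Network

**Tokens.** There are finitely many rooted balls of radius $\rho$ and finitely many labellings of them. By martingale convergence, we can partition the feature space into finitely many *cells* and find a function $\hat f$ of the rooted ball and its cells such that $\mathbb P(\hat f(v)\ne f(v))\le\eta$ for every graph, labelling and node.

Lyapunov's theorem [30] states that an atomless finite-dimensional vector measure has convex range. Hence each cell can be cut into any given number of pieces that have equal measure under every $\mu_y$. The token of $v$ can therefore contain, besides its cell:

- a *name* in $\{1,\dots,N\}$;
- a sign $\sigma_v=\pm1$;
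- $J_0$ *colours* in $\{1,2,3\}$.

These are uniform, and independent of each other and of the cell. The *type* of a node is the pair (cell, name).

**Backgrounds.** A background assigns a modulus $r_e$ and a sign $s_e$ to each edge.

- For Theorem 1 there is one background. It has $s_e=1$ and independent moduli, uniform on $[1,2]$.
- For Theorem 3 there are $J_0$ backgrounds, with independent moduli uniform on $\{1,r_*\}$. In the $j$-th background, $s_e=-1$ exactly when the $j$-th colours of the endpoints of $e$ are $1$ and $2$.

Choose self-loops that make every $q_v$ equal to $q$, where $q=2D$ or $q=r_*D$ respectively. Put $\tau=t/q$. Orient each edge $e=(u,w)$ and define
$$b_e=1_u-s_e1_w,\qquad \tilde L=\sum_er_eb_eb_e^\top,\qquad \Gamma=(I-e^{-\tau\tilde L})\tilde L^+,\qquad I_v(e)=r_e\,b_e^\top\Gamma1_v .$$
Here $\tilde L^+$ is the pseudoinverse. The currents $I_v$ do not depend on the names or on the signs $\sigma$, and
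$$\sum_eI_v(e)^2/r_e=(\Gamma\tilde L\Gamma)_{vv}\le\Gamma_{vv}.\tag{2}$$

**Heads.** Order the types. There is one head for each background and each pair of types $T<T'$. In this head,
$$a_{uw}=\begin{cases}\sigma_u\sigma_w&\text{if }u,w\text{ have types }T,T',\\ -s_{uw}\sigma_u\sigma_w&\text{if }u,w\text{ have types }T',T,\\ 0&\text{otherwise.}\end{cases}$$
The edge map is $X\mapsto e^{i\varepsilon a_{uw}}X$ if $s_{uw}=1$, and $X\mapsto e^{i\varepsilon a_{uw}}\bar X$ if $s_{uw}=-1$. This is a rule, because $a_{wu}=-s_{uw}a_{uw}$ and equal tokens give $a=0$, $s=1$. Every head starts from $X(0)=\mathbf 1$.

### B.2 Linear Response

**Lemma 2.** *In the setting of Theorem 3, assume that $\tilde L$ is invertible. Let $\gamma_0$ be the least nonzero eigenvalue of $L_r$ and $\tilde L$. If $\varepsilon\le c\gamma_0$, then for every $t\le\infty$ each head has a normalization with*
$$\|z-ih\|\le C\varepsilon/\gamma_0^2,\qquad\text{where}\quad h_v=\sum_ea_eI_v(e).$$

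*Proof.* Work over $\mathbb K=\mathbb C$ for Theorem 1. For Theorem 3 work over $\mathbb K=\mathbb R$, with the real inner product.

In the time variable $\tau$, the generator is $Q-W=\mathcal L+\mathcal V$. Here $\mathcal L$ acts as $L_r$ on real parts and as $\tilde L$ on imaginary parts, so its kernel is $\mathbb K\mathbf 1$. Moreover $\|\mathcal V\|\le C\varepsilon$, and
$$\mathcal V\mathbf 1=-i\varepsilon d+O(\varepsilon^2),\qquad d=\sum_er_ea_eb_e,\qquad id\perp\mathbb K\mathbf 1.$$
Write $X=p(\mathbf 1+Y)$ with $p\in\mathbb K$ and $Y\perp\mathbf 1$, and put $\omega=\langle\mathbf 1,\mathcal V(\mathbf 1+Y)\rangle$. Then
$$\dot p=-\omega p,\qquad \dot Y=-\mathcal LY+\big[\omega(\mathbf 1+Y)-\mathcal V(\mathbf 1+Y)\big],\qquad Y(0)=0.$$
The bracket is orthogonal to $\mathbf 1$. As long as $\|Y\|\le1$, it equals $i\varepsilon d+O(\varepsilon^2+\varepsilon\|Y\|)$.

Duhamel's formula first gives $\|Y\|\le C\varepsilon/\gamma_0<1$ at all times, so $p$ never vanishes. Applied again, it gives $\|Y-i\varepsilon\Gamma d\|\le C\varepsilon^2/\gamma_0^2$. Since $\Gamma d=h$, we take $z=(X/p-\mathbf 1)/\varepsilon$. This expression is unchanged when $X$ is rescaled, so the bound passes to $t=\infty$. ∎

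The products $\sigma_u\sigma_w$ on distinct edges are orthonormal, so $\mathbb E h_v^2\le\mathbb E\sum_eI_v(e)^2$. If $\varepsilon\le c\gamma_0^2$, then by (2) the condition $\mathbb E\|z\|^2\le\kappa$ follows from a bound on $\frac1n\mathbb E\operatorname{tr}\Gamma$.

### B.3 Decoding a Neighbourhood

Call a node $v$ *$(R',\theta)$-good* if:

- the sum of $I_v(e)^2$ over all edges and backgrounds is at most $R'$;
- each edge $e$ of $B_\rho(v)$ has $|I_v(e)|\ge\theta$ in some background.

**Proposition 1.** *Given $R'$, $\theta$ and $\eta$, there are $N$ and a continuous readout with the following property. Fix the cells, the colours, the moduli and a good node $v$. With probability at least $1-\eta$ over the names and signs, the readout returns $\hat f(v)$ on every input $z_v$ that satisfies $|z_v-ih_v|\le\theta/8$ in each head.*

*Proof.* Fix a small $\theta'>0$. Call an edge *heavy* if it lies in $B_\rho(v)$ or has $|I_v(e)|\ge\theta'$ in some background. Call it *light* otherwise. There are at most $C+R'/\theta'^2$ heavy edges. If $N$ is large in terms of $\theta'$, their endpoints have distinct names with probability at least $1-\eta/2$.

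Let $l_j$ be the contribution of the light edges to $h_v$ in head $j$. Given the names, it is a quadratic polynomial in independent signs. Bonami's inequality [29] gives $\mathbb E_\sigma l_j^4\le81(\mathbb E_\sigma l_j^2)^2$. Two distinct edges have the same pair of types with probability at most $2/N$. Summing over the heads, we get
$$\sum_j\mathbb E\,l_j^4\le81\big(\theta'^2R'+2R'^2/N\big).$$
For small $\theta'$ and large $N$, it follows that $\max_j|l_j|<\theta/4$ with probability at least $1-\eta/2$.

Assume that both events hold. Let $h'$ be any real vector within $\theta/4$ of $h_v$ in each coordinate. Form a graph on the set of types by joining $T$ and $T'$ whenever one of their heads has $|h'|>\theta/2$. Every edge of $B_\rho(v)$ gives a joined pair, and every joined pair comes from a heavy edge.

The endpoints of heavy edges have distinct types. The new graph, without its isolated points, is therefore a copy of a subgraph of $G$ that contains $B_\rho(v)$. Its ball of radius $\rho$ around the type of $v$ is exactly $B_\rho(v)$, and the types record the cells. We apply $\hat f$ to this ball, and return an arbitrary class on inputs where that is not possible.

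Finally, let the readout be the average of this decision over $h'=\operatorname{Im}z_v+u$, with $u$ uniform in $[-\theta/8,\theta/8]^J$. This average is continuous in $z_v$. ∎

Suppose now that a uniform node is good with probability $1-O(\eta)$, for some $R'$ and $\theta$ that do not depend on $G$, $t$ or $N$. Choose $N$ by Proposition 1, and then take $\varepsilon\le c\gamma_0^2$ with $c$ small. By Lemma 2 and Markov's inequality, $|z_v-ih_v|\le\theta/8$ holds in all heads at all but $\eta n$ nodes. Thus $\operatorname{Acc}(f)\ge1-O(\eta)$.

It remains to show that most nodes are good and that $\frac1n\mathbb E\operatorname{tr}\Gamma$ is bounded.

### B.4 Proof of Theorem 1

Here $\tilde L=L_r$ and $\gamma_0\ge\gamma$.

**Lemma 3.** *There is $c_*=c_*(D,R)>0$ such that $|b_e^\top L_r^+b_{e'}|\ge2c_*$ for all adjacent edges $e\ne e'$.*

*Proof.* Let $e=\{u,o\}$ and $e'=\{w,o\}$. Let $\psi\ge0$ be the potential of a unit current from $u$ to $o$, with $\psi(o)=0$. The quantity to be bounded is $\psi(w)$. The total conductance at a node is at most $2D$, so $\psi(u)\ge1/(2D)$.

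Take the Schur complement of the network $G-o$ onto the neighbours of $o$. This gives conductances $c_{jk}\ge0$ with the same effective resistances, all at most $R$. Every cut of the reduced network therefore has conductance at least $1/R$. So the pairs with $c_{jk}\ge1/(RD^2)$ form a connected graph.

At a neighbour $j\ne u$, harmonicity gives $2D\,\psi(j)\ge c_{jk}\psi(k)$. Following a path of such pairs from $u$ to $w$, we obtain $\psi(w)\ge(2D)^{-1}(2RD^3)^{-D}$. ∎

Let $K$ equal $(L_r+1/\tau)^{-1}$ on $\mathbf 1^\perp$ and zero on constants. Comparing eigenvalues gives
$$K\preceq\Gamma\preceq L_r^+,\qquad \Gamma\preceq2K,\qquad \tfrac1n\operatorname{tr}K\le R_G(t)\le R.$$
This bounds $\frac1n\operatorname{tr}\Gamma$. Put $\Delta_e=b_e^\top(L_r^+-K)b_e$. Lemma 1 gives $\sum_e\Delta_e\le4n/\sqrt\tau$, and Cauchy–Schwarz gives
$$|b_e^\top(L_r^+-K)b_{e'}|\le\sqrt{\Delta_e\Delta_{e'}},\qquad |b_e^\top(\Gamma-K)1_v|\le\sqrt{\Delta_eK_{vv}}.\tag{3}$$
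With probability at least $1-2\eta$, a uniform node $v$ satisfies
$$K_{vv}\le R/\eta\qquad\text{and}\qquad\Delta_e\le C/(\eta\sqrt\tau)\ \text{ for all edges }e\text{ of }B_\rho(v).\tag{4}$$
By (2), such a node satisfies the first condition of goodness with $R'=4R/\eta$. If $t_0$ is large, (3) and Lemma 3 also give $|b_e^\top Kb_{e'}|\ge c_*$ for adjacent edges of the ball.

Put $\varphi=K1_v$. For large $t_0$, Lemma 1 gives $(L_r\varphi)_v=1-1/n-K_{vv}/\tau\ge1/4$. Hence some edge $e$ at $v$ has $|b_e^\top\varphi|\ge\theta_0:=1/(8D)$. To spread this bound over the ball, we show that for edges $e\ne e'$ and $\vartheta,\vartheta'>0$,
$$\mathbb P\big(|b_e^\top\varphi|\ge\vartheta,\ \ |b_{e'}^\top Kb_e|\ge c_*,\ \ |b_{e'}^\top\varphi|<\vartheta'\big)\le\frac{8\vartheta'}{c_*\vartheta}.\tag{5}$$

Fix all moduli except $r_e$. By the Sherman–Morrison formula, changing $r_e$ from $r$ to $r'$ divides the vector $Kb_e$ by $1+(r'-r)b_e^\top Kb_e$. This factor lies in $[1/2,2]$, because $0\le b_e^\top Kb_e\le1/r$. Also,
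$$\partial_{r_e}(b_{e'}^\top\varphi)=-(b_{e'}^\top Kb_e)(b_e^\top\varphi).$$
If the first two inequalities in (5) hold for one value of $r_e$, this derivative has constant sign and modulus at least $c_*\vartheta/4$ on all of $[1,2]$. That proves (5).

Set $\theta_{k+1}=c\eta\,\theta_k$ with $c$ small. Apply (5) with $(\vartheta,\vartheta')=(\theta_k,\theta_{k+1})$, for all $k\le\rho$ and all adjacent edges of the ball. With probability at least $1-\eta$, none of these events occurs.

Any edge of the ball is reached from any edge at $v$ in at most $\rho+1$ steps between adjacent edges. So, outside a set of total probability $3\eta$, every edge of the ball has $|b_e^\top\varphi|\ge\theta_{\rho+1}$. If $t_0$ is large, (3) and (4) then give $|I_v(e)|\ge\theta_{\rho+1}/2$. Thus $v$ is good, and Theorem 1 follows. ∎

### B.5 Proof of Theorem 3

Fix a background. Call a cycle *negative* if the product of its signs $s_e$ is $-1$. A given cycle of length at most $\ell$ is negative with probability at least $3^{-\ell}$: colour two adjacent nodes $1$ and $2$, and the others $3$.

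A *lollipop* at $v$ is a cycle together with a path, possibly empty, that starts at $v$ and meets the cycle only at its last node. Let $F$ be a lollipop with a negative cycle. Then the vectors $b_e$, $e\in F$, form a basis of the functions on its nodes. The unique solution of
$$\sum_eI(e)\,b_e=1_v\tag{6}$$
supported on $F$ equals $\pm1$ on the path and $\pm\frac12$ on the cycle.

If some cycle is negative, then $\tilde L$ is invertible. In that case $I_v^\infty(e)=r_eb_e^\top\tilde L^{-1}1_v$ minimizes $\sum_eI(e)^2/r_e$ subject to (6), and the minimum is $(\tilde L^{-1})_{vv}$. Hence
$$(\tilde L^{-1})_{vv}\le\sum_{e\in F}1/r_e.\tag{7}$$
In particular $\operatorname{tr}\tilde L^{-1}\le n^2$. The gap of $L_r$ is also at least $n^{-2}$, so $\gamma_0\ge n^{-2}$, and we take $\varepsilon=cn^{-4}$.

**Bounded energy.** Fix a maximal family of vertex-disjoint cycles of length at most $\ell$. Every node is within distance $\ell$ of one of them. The family therefore has at least $cn$ members, and the $k$-th closest to $v$ is at distance at most $Ck$.

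These cycles are negative independently. With probability at most $e^{-cn}$ none is negative, and in that case the heads of this background output zero. On the complementary event, the index of the closest negative cycle has a geometric tail. By (7), $\Gamma_{vv}\le(\tilde L^{-1})_{vv}$ has bounded expectation on this event. This bounds the mean trace and, with (2) and Markov's inequality, gives the first condition of goodness.

**Large currents.** Each edge $e$ of $B_\rho(v)$ lies on a lollipop $F$ at $v$ with at most $\rho+\ell$ edges. With probability at least $c(D,\rho,\ell)>0$, all of the following hold:

- the cycle of $F$ is negative;
- the moduli on $F$ equal $r_*$;
- all other edges that meet $F$ have modulus $1$.

By (7), the current $I_v^\infty$ is then $O(r_*^{-1/2})$ on those other edges. Equation (6) at the nodes of $F$ shows that, on $F$, it is within $O(r_*^{-1/2})$ of the solution supported on $F$. For large $r_*$ this gives $|I_v^\infty(e)|\ge1/3$.

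The backgrounds are independent. For large $J_0$, with probability at least $1-\eta$, every edge of the ball satisfies this bound in some background.

**Finite depth.** Put $\Delta_e=b_e^\top e^{-\tau\tilde L}\tilde L^{-1}b_e$. By Cauchy–Schwarz,
$$|I_v(e)-I_v^\infty(e)|\le r_*\sqrt{\Delta_e\,(\tilde L^{-1})_{vv}}.$$
The entries of $e^{-\tau\tilde L}$ are bounded in modulus by those of $e^{-\tau L_r}$. Lemma 1 thus gives $\sum_e\Delta_e\le\operatorname{tr}e^{-\tau\tilde L}\le1+4n/\sqrt\tau$.

For large $n_0$ and $t_0$, with probability at least $1-\eta$, the difference is below $1/12$ on the whole ball around a uniform node, in every background. Such a node is therefore good, with $\theta=1/4$, with probability $1-O(\eta)$. ∎

## Appendix C. Oversmoothing Proofs

### C.1 Preliminaries

It suffices to prove Theorem 2 along a further subsequence of any given subsequence, so we pass to subsequences freely.

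We may assume that the moduli are deterministic. Indeed, outside a set of moduli of probability $J\kappa/\kappa'$, item 3 of Definition 2 holds conditionally with constant $\kappa'$. The deterministic result holds for every sequence of such moduli, hence uniformly over them, and we let $\kappa'\to\infty$.

After discarding null tokens, every token has probability at least some $p>0$ at every node. We write $A=o(B)$ if $\mathbb P(|A|\le\delta B)\to1$ for every $\delta>0$. We write $A=O(B)$ if this holds for some $\delta$.

**Change of gauge.** Consider one head and fix a token $\alpha_0$. Put
$$U_n(\alpha)=\Phi_n(\alpha,\alpha_0),\qquad\chi_n(\alpha,\beta)=\overline{U_n(\alpha)}\,\Phi_n(\alpha,\beta)\,U_n(\beta).$$
Then $\chi_n$ is a rule with $\chi_n(\alpha_0,\cdot)=1$. We may assume that $U_n$ converges and that $\chi_n\to\chi$.

Let $H$ be the operator $I-Q^{-1}W$ for the rule $\chi_n$, and let $H_0=Q^{-1}L_r$. Both have spectrum in $[0,2]$ and are self-adjoint for $\langle X,Y\rangle=\frac1n\sum_vq_v\bar X_vY_v$. In this appendix $\|\cdot\|$ is the norm of this inner product, which is equivalent to the earlier one. The corresponding energies are
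$$\mathcal E(X)=\langle X,HX\rangle=\frac1n\sum_{uw\in E}r_{uw}|X_u-\chi_n(x_u,x_w)X_w|^2,\qquad \mathcal E_0(X)=\langle X,H_0X\rangle.$$

Write $U_v=U_n(x_v)$. After absorbing $\overline{U_n}$ into the embedding, the output of the head is
$$z=UX-m.\tag{8}$$
Here $X$ is a scalar multiple of $e^{-t_nH}Y$, or of its normalized limit, and $Y_v=\phi_n(x_v)$. We write $\nu_Y$ for the spectral measure of $H$ at a vector $Y$.

We use two elementary facts.

**(F1)** An average over nodes of uniformly bounded functions of nearby tokens has variance at most $C/n$. So, with probability tending to one, every pair of tokens occurs on at least $cn$ edges. By polynomial approximation, $\langle Y,\psi(H)Y\rangle$ is within $o(1)$ of its mean whenever $\psi$ is continuous and the entries of $Y$ are such functions. The same holds for $H_0$.

**(F2)** If $\nu_Y[0,\delta]\ge c\|Y\|^2$, then $Y'=e^{-tH}Y$ satisfies
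$$\mathcal E(Y')\le(2\delta+2c^{-1}e^{-2\delta t})\|Y'\|^2.$$
To see this, split the spectrum at $2\delta$. The inequality is homogeneous, so it passes to $t=\infty$.

### C.2 Rare Regions

**Lemma 4.** *If $(G_n)$ is hyperfinite, then $\mathcal E(X)=o(\|X\|^2)$.*

*Proof.* The case $\phi_n=0$ is trivial. By rescaling, assume that $\max|\phi_n|=1=\phi_n(\alpha)$ for some token $\alpha$. By (F1) and (F2), it suffices to show that $\liminf_n\mathbb E\,\nu_Y[0,\delta]>0$ for each $\delta\in(0,1)$.

Suppose that this expectation tends to zero along a subsequence. Put $P=I-H/2$ and $\theta=1-\delta/2$, and fix $\theta_1\in(\theta,1)$. Then $\mathbb E\|P^jY\|\le C\theta^j+o(1)$, and all entries of $P^jY$ have modulus at most $1$.

Split $G_n$ into blocks of size at most $k$, with at most $\eta n$ edges between blocks. For a block $S$, define $P_S$ and $Y_S$ by replacing all tokens in $S$ with $\alpha$. This amounts to conditioning on an event of probability at least $p^k$. Hence, for each fixed $K$,
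$$\Big|\mathbb E\sum_S\langle1_S,P_S^KY_S\rangle\Big|\le Cp^{-k}\theta^K+o(1).\tag{9}$$

Put $Z_j^S=P_S(1_{S^c}P^jY)-1_{S^c}P^{j+1}Y$. Since $Y_S=1_S+1_{S^c}Y$, telescoping gives
$$\langle1_S,P_S^KY_S\rangle=\langle1_S,P_S^K1_S\rangle+\sum_{j<K}\langle1_S,P_S^{K-1-j}Z_j^S\rangle.\tag{10}$$
The vector $Z_j^S$ is supported on the endpoints of edges leaving $S$, and it involves only the values of $P^jY$ at those endpoints. Thus $\sum_S\|Z_j^S\|^2\le C\min(\eta,\|P^jY\|^2)$.

Along a subsequence, define measures on $[0,1]$ by the following limits, for continuous $\psi$:
$$\int\psi\,d\omega_*=\lim_n\mathbb E\sum_S\langle1_S,\psi(P_S)1_S\rangle,\qquad\int\psi\,d\omega_j=\lim_n\mathbb E\sum_S\langle1_S,\psi(P_S)Z_j^S\rangle.$$
By Cauchy–Schwarz, $\omega_j$ has total variation at most $C\min(\sqrt\eta,\theta^j)$. The measure $\omega_*$ is positive and has mass at least $1$. Since $\chi_n(\alpha,\alpha)=1$, only the edges leaving $S$ contribute to the energy of $1_S$, so $\int(1-\lambda)\,d\omega_*\le C\eta$. These constants do not depend on $\eta$ or $k$.

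On $(\theta_1,1]$ define the finite complex measure
$$\omega=\omega_*+\sum_{j\ge0}\lambda^{-1-j}\omega_j.$$
Its $K$-th moment differs from the limit of the expected sum of (10) in two ways: it omits the interval $[0,\theta_1]$, and it includes the terms with $j\ge K$. Both differences are at most $C\theta_1^K$. By (9), the moments of $\omega$ are at most $Cp^{-k}\theta_1^K$ in modulus.

The Cauchy transform of $\omega$ therefore extends holomorphically to the exterior of the disc of radius $\theta_1$. By Stieltjes inversion, $\omega=0$. On the other hand,
$$|\omega(\theta_1,1]|\ge1-\frac{C\eta}{1-\theta_1}-C\sum_j\theta_1^{-1-j}\min(\sqrt\eta,\theta^j),$$
and the right side is positive for small $\eta$. This is a contradiction. ∎

### C.3 Weak Frustration

Along a subsequence, the empirical eigenvalue distribution of $H_0$ converges to a measure $\bar\nu$. By the min–max principle, the eigenvalues of $H_0$ and $L$ agree up to constant factors. The measure $\bar\nu$ has three properties.

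1. By Lemma 1, $\bar\nu\{0\}=0$.
2. Hyperfiniteness gives $\bar\nu(0,\delta)>0$ for every $\delta>0$. Indeed, the blocks $S$ with at most $4\eta|S|$ outgoing edges cover at least half the nodes. Their indicators span a space of dimension at least $n/(2k)$, on which $\mathcal E_0\le8\kappa\eta\|\cdot\|^2$.
3. Recurrence gives $\int\lambda^{-1}d\bar\nu=\infty$.

For an antisymmetric function $A:\mathcal A^2\to\mathbb C$, put $(\operatorname{div}A)_u=q_u^{-1}\sum_{w\sim u}r_{uw}A(x_u,x_w)$, and
$$[A]_1=\max_\alpha|A(\alpha,\alpha_0)|,\qquad [A]_2=\max_{\alpha,\beta}|A(\alpha,\beta)-A(\alpha,\alpha_0)-A(\alpha_0,\beta)|.$$

**Lemma 5.** *Let $A=A_n$ be uniformly bounded and let $\psi\ge0$ be continuous. Then, with $c$ independent of $\psi$,*
$$\langle\operatorname{div}A,\psi(H_0)\operatorname{div}A\rangle\ge c\int\psi(\lambda)\big([A]_1^2\lambda^2+[A]_2^2\lambda\big)\,d\bar\nu-o(1).$$

*Proof.* Let $\varphi$ be a real eigenvector of $H_0$ with eigenvalue $\lambda$ and $\sum_uq_u\varphi_u^2=1$. Put
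$$F=\sum_uq_u\varphi_u(\operatorname{div}A)_u=\sum_{uw\in E}r_{uw}(\varphi_u-\varphi_w)A(x_u,x_w).$$
The Efron–Stein decomposition [29] of $F$ has degree at most two. Therefore $\mathbb E|F|^2\ge\frac12\sum_u\mathbb E\operatorname{Var}_{x_u}F$.

Suppose that all neighbours of $u$ carry $\alpha_0$. Changing $x_u$ from $\alpha_0$ to $\alpha$ then changes $F$ by $A(\alpha,\alpha_0)\lambda q_u\varphi_u$. If one neighbour $w$ carries $\beta$ instead, the change has the additional term
$$r_{uw}(\varphi_u-\varphi_w)\big[A(\alpha,\beta)-A(\alpha,\alpha_0)-A(\alpha_0,\beta)\big].$$
Each of these configurations has probability at least $p^{D+1}$. So $\mathbb E\operatorname{Var}_{x_u}F$ is at least a constant times the squared modulus of either term.

Summing over $u$ and $w$ gives $\mathbb E|F|^2\ge c([A]_1^2\lambda^2+[A]_2^2\lambda)$. Sum over an eigenbasis with weights $\psi(\lambda)/n$, and apply (F1). ∎

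**Lemma 6.** *Assume the hypotheses of Theorem 2, and let $\chi\equiv1$. Put $\hat X=\langle\mathbf 1,X\rangle/\|\mathbf 1\|^2$ and $\Sigma=\|X-\hat X\mathbf 1\|$. Then $\mathcal E_0(X)=o(\Sigma^2)$.*

*Proof.* Write $\chi_n=e^{i\varepsilon a}$, where $\varepsilon=\varepsilon_n\to0$ and $a=a_n$ is real and antisymmetric with $a(\alpha_0,\cdot)=0$. Along a subsequence, one of the following holds for all $n$:

- $\varepsilon=0$ and $a=0$;
- $\varepsilon>0$ and $[a]_2=\max|a|=1$.

Under hypothesis (b) there are only finitely many rules, so the first case holds. In both cases, $\|H-H_0\|\le\varepsilon$ and $H\mathbf 1=-i\varepsilon\operatorname{div}a+O(\varepsilon^2)$.

*Step 1: we show that $\|HX\|^2=o(\mathcal E(X))$.* Put
$$A(\alpha,\beta)=\phi_n(\alpha)-\phi_n(\beta)-i\varepsilon\phi_n(\alpha_0)\,a(\alpha,\beta).$$
Then $[A]_1=\max_\alpha|\phi_n(\alpha)-\phi_n(\alpha_0)|$ and $[A]_2=\varepsilon|\phi_n(\alpha_0)|$. If both vanish, then $HY=0$ and the claim is trivial. Otherwise rescale $\phi_n$ so that $[A]_1+[A]_2=1$. We then have
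$$|\phi_n(\alpha)-\chi_n(\alpha,\beta)\phi_n(\beta)-A(\alpha,\beta)|\le\varepsilon.$$
It follows that $\mathcal E(Y)\le C$ and $\|HY-\operatorname{div}A\|\to0$.

Apply Lemma 5 with $\psi(\lambda)=\max(\delta-\lambda,0)$. Since $\|\psi(H)-\psi(H_0)\|\to0$, property 2 gives $\int_{[0,\delta]}\lambda^2d\nu_Y\ge c(\delta)>0$ with probability tending to one. So $H^{1/2}Y$ satisfies the hypothesis of (F2), for every $\delta$. The conclusion of (F2) for this vector is the claim.

*Step 2: we show that $\varepsilon|\hat X|=o(\Sigma)$.* We have $\mathcal E(X)^{1/2}\le C(\varepsilon|\hat X|+\Sigma)$ and $HX=H_0X+\hat XH\mathbf 1+O(\varepsilon\Sigma)$. Step 1 therefore gives
$$\|H_0X-i\varepsilon\hat X\operatorname{div}a\|=o(\varepsilon|\hat X|+\Sigma).\tag{11}$$
If $\varepsilon=0$, the claim is trivial. Otherwise the sequence is recurrent. Fix $\delta>0$ and apply $(H_0+\delta)^{-1}$ to the vector in (11). Since $\|(H_0+\delta)^{-1}H_0X\|\le\Sigma$, we get
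$$\varepsilon|\hat X|\,\|(H_0+\delta)^{-1}\operatorname{div}a\|\le\Sigma+o(\varepsilon|\hat X|+\Sigma).$$
By Lemma 5,
$$\|(H_0+\delta)^{-1}\operatorname{div}a\|^2\ge c\int\frac{\lambda}{(\lambda+\delta)^2}\,d\bar\nu-o(1).$$
By properties 1 and 3, this integral tends to infinity as $\delta\to0$. The claim follows.

Now (11) gives $\|H_0X\|=o(\Sigma)$. Hence $\mathcal E_0(X)=\langle X-\hat X\mathbf 1,H_0X\rangle=o(\Sigma^2)$. ∎

### C.4 The Structure of the Output

**Proposition 2.** *Under the hypotheses of Theorem 2, the output of each head has the form $z_v=U_n(x_v)\zeta_v+d(x_v)$, with random $\zeta\in\mathbb C^V$ and $d:\mathcal A\to\mathbb C$ such that*
$$\|\zeta\|+\max|d|=O(\|z\|),\qquad\frac1n\sum_{uw\in E}|\zeta_u-\chi(x_u,x_w)\zeta_w|^2=o(\|z\|^2).$$

*Proof.* By (8), $m\bar U=X-\bar Uz$.

Suppose that $\chi\not\equiv1$. Then $\Phi_n$ stays away from the constant rule $1$. By (F1), with probability tending to one,
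$$\mathcal E(\bar U)=\frac1n\sum_{uw\in E}r_{uw}|1-\Phi_n(x_u,x_w)|^2\ge c.$$
Lemma 4 then gives
$$c|m|\le\mathcal E(X)^{1/2}+2\|z\|=o(|m|+\|z\|)+2\|z\|.$$
So $|m|+\|X\|=O(\|z\|)$. Take $\zeta=X$ and $d=-m$. The energy bound follows from Lemma 4 and $\chi_n\to\chi$.

Suppose that $\chi\equiv1$. Take $\zeta=X-m\mathbf 1$ and $d=(U_n-1)m$. Then $\Sigma\le\|\zeta\|\le\|z\|+C\max|d|$. By (F1) and Lemma 6,
$$c\max|d|\le\mathcal E_0(m\bar U)^{1/2}\le o(\Sigma)+2\|z\|.$$
These two inequalities give $\|\zeta\|+\max|d|=O(\|z\|)$. Lemma 6 then gives the energy bound. ∎

### C.5 Proof of Theorem 2

**Proposition 3.** *Assume the hypotheses of Theorem 2. For each node $u$, let $F_u$ be a function of the tokens in $B_\rho(u)$ with $|F_u|\le1$. Fix a token $\alpha$, put $F'_u=1_{\{x_u=\alpha\}}F_u$, and suppose that*
$$\lim_{K\to\infty}\limsup_n\|M^K\mathbb EF'\|=0.\tag{12}$$
*Then $\frac1n\sum_u\mathbb E[\Psi(z_u)F'_u]\to0$ for every bounded continuous function $\Psi$ on $\mathbb C^J$.*

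*Proof.* Apply Proposition 2 to all heads, indexed by $j$. At a uniform node $u$, the laws of $d(\alpha)\in\mathbb C^J$ and $\zeta_u\in\mathbb C^J$ are tight. Since $U_n$ converges, tightness and the Stone–Weierstrass theorem allow us to replace $\Psi(z_u)$ by a function of the form
$$w_u=\psi\big(d(\alpha),|\zeta_u^1|,\dots,|\zeta_u^J|\big)\prod_j(\zeta_u^j)^{k_j}\big(\overline{\zeta_u^j}\big)^{l_j},$$
where $\psi$ is Lipschitz and compactly supported. Such a $w$ is bounded. Put $\chi_*=\prod_j(\chi^j)^{k_j-l_j}$, which is a rule with $\chi_*(\alpha_0,\cdot)=1$. Proposition 2 gives
$$\frac1n\,\mathbb E\sum_{uu'\in E}|w_u-\chi_*(x_u,x_{u'})w_{u'}|\to0.\tag{13}$$

For each node $v$, fix a breadth-first tree rooted at $v$. Let $T_{uv}$ be the product of $\chi_*$ along the tree path from $u$ to $v$. The matrix $M^K$ is doubly stochastic and has range $K$. For fixed $K$, (13) therefore gives
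$$\frac1n\sum_u\mathbb E[w_uF'_u]=\frac1n\sum_v\mathbb E[w_vS_v]+o(1),\qquad S_v=\sum_u(M^K)_{vu}T_{uv}F'_u.$$
It remains to show that $\lim_K\limsup_n\mathbb E\|S\|^2=0$. Since $M$ is positive semidefinite, Lemma 1 bounds all entries of $M^K$ by $\delta_K:=1/n+C/\sqrt K$.

If $\chi_*\equiv1$, then $S=M^KF'$. The variables $F'_u$ and $F'_{u'}$ are independent when $u$ and $u'$ are more than $2\rho$ apart. Hence $\mathbb E\|S\|^2\le\|M^K\mathbb EF'\|^2+C\delta_K$, and (12) applies.

If $\chi_*\not\equiv1$, consider nodes $u,u'$ at distance at least $k$. The factor $T_{uv}\overline{T_{u'v}}$ is the product of $\chi_*$ along a simple path from $u$ to $u'$. This path has at least $k-2\rho-1$ consecutive nodes outside $B_\rho(u)\cup B_\rho(u')$. Split them into groups of four, and condition on all tokens except the middle two of each group.

The conditional expectation of $T_{uv}\overline{T_{u'v}}F'_u\overline{F'_{u'}}$ factorizes over the groups, and each factor has modulus at most $1$. If both outer tokens of a group equal $\alpha_0$, its factor is the mean of $\chi_*$ on the middle edge. This mean has modulus at most $1-c$, because $\chi_*$ takes two different values, each with probability at least $p^2$. The condition on the outer tokens holds independently for the different groups, each time with probability at least $p^2$.

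The unconditional expectation therefore has modulus at most $Ce^{-ck}$. It follows that
$$\mathbb E|S_v|^2\le Ce^{-ck}+CD^k\delta_K.$$
Let $n$, then $K$, then $k$ tend to infinity. ∎

*Proof of Theorem 2.* For a local classifier $f$ and a class $y$, take
$$F_u=\mathbb P(f(u)=y\mid\text{all tokens})-\mathbb P(f(u)=y\mid x_u).$$
Then $\mathbb EF'=0$ for every $\alpha$. Apply Proposition 3 with $\Psi=g_y(\alpha,\cdot)$, and sum over $\alpha$ and $y$. Since $z$ is a function of the tokens,
$$\operatorname{Acc}(f)=\frac1n\sum_u\mathbb E\sum_yg_y(x_u,z_u)\,\mathbb P(f(u)=y\mid x_u)+o(1).$$
The inner sum is at most $\max_y\mathbb P(f(u)=y\mid x_u)$. Since $x_u$ is a function of $\xi_u$, Jensen's inequality gives (1).

For well-mixed labellings, let $\mu_y(\alpha)$ be the probability of token $\alpha$ in class $y$, and let $\pi(y\mid\alpha)\propto\pi_y\mu_y(\alpha)$ be the posterior. Take $F_u=1_{\{y_u=y\}}-\pi(y\mid x_u)$. Then
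$$\mathbb EF'_u=\mu_{y_u}(\alpha)\big(1_{\{y_u=y\}}-\pi(y\mid\alpha)\big).$$
This is a function of $y_u$ with mean zero under $\pi$, so (12) holds. The same argument bounds the accuracy on the true labels by $\sum_\alpha\max_y\pi_y\mu_y(\alpha)+o(1)$. The sum is the Bayes accuracy from a single token, which is at most the Bayes accuracy from a single feature. ∎
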